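\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{dyn}{Inverter Dynamics}
\newcommand{\bs}{\boldsymbol}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\zl}{\underline{\zeta}}
\newcommand{\zu}{\overline{\zeta}}
\newcommand{\G}{\mathcal{G}_\nu}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}
\title{The Best Worst-Case Decay Rate of Local Linear Frequency Control with Prescribed Droop: A Gain--Phase Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverters in a weak grid must damp inter-area oscillations while supplying a prescribed steady-state droop. For frequency shaping control (FS), the resulting decay rate and damping ratio are known in closed form when all buses are proportional. In this manuscript, we drop proportionality and find the best decay rate that local linear control can guarantee in the linearized lossless model. We assume that buses of the same type use the same law and that virtual inertia is nonnegative. The guarantee must hold on every network whose inertia-scaled algebraic connectivity is at least $\nu^2$, apart from a bounded number of poles such as those of the center of inertia (COI). The optimal rate is an explicit function of $\nu$ and the two extreme droop-to-inertia ratios, and it never exceeds $\nu$. It is attained by FS augmented with a second-order filter and virtual inertia, for which we also find the worst-case damping ratio. If each bus has at most critical droop and the smallest fraction of critical droop is $\zeta<1$, the guaranteed rate rises from $\nu\zeta$ under FS to $\nu/(2-\zeta)$, and the guaranteed damping ratio rises by at least the same factor. If all buses share this fraction, we also determine the best rate when no pole is exempt. It behaves as $2\nu/\log(1/\zeta)$ for small $\zeta$ and is approached by explicit controllers with a Nadir-free COI response.
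\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{fter} a power imbalance, the frequency of a grid has to stay within a narrow band. Inverters are well suited to this task because their response can be designed freely. In particular, frequency shaping control (FS) cancels the turbine lag, so that the center of inertia (COI) frequency approaches its steady state without a Nadir~\cite{JPM,JCVM}.

However, buses joined by weak ties also swing against each other, and the COI frequency does not show these swings. Jiang \emph{et al.}~\cite[Theorem~2]{source} computed their minimum damping ratio and decay rate under FS, assuming that all buses are scaled copies of one representative bus~\cite{PM}. Wang \emph{et al.}~\cite{Wang} give tuning conditions in the same setting. Both papers leave heterogeneous buses to future work. Their formulas also show that FS gives slow decay when the droop is either small or large, and that its rate has a ceiling set by the algebraic connectivity. Whether another controller can pass that ceiling is left outside the scope of~\cite{source}.

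Several lines of work bear on this question. For uniform swing dynamics, the role of the extreme Laplacian eigenvalues appears in~\cite{Pirani,Guo}. Dynamic droop and damping correction loops separate transient damping from steady-state droop~\cite{iDroop,Dong}. For heterogeneous devices, pole regions can be enforced by convex optimization~\cite{Feng} or certified by local sufficient conditions~\cite{Zhu,Chen}. Pates and Mallada~\cite{Pates}, following~\cite{Lestas}, certify stability on whole classes of networks with one positive real multiplier shared by all buses. Closest in spirit, Yi \emph{et al.}~\cite{Yi} find the optimal worst-case rate of discrete-time consensus among identical agents through gain margin optimization~\cite{KT}. We borrow both the shared multiplier and the view of a rate as a gain margin problem on a modified stability region. To our knowledge, the best rate compatible with given inertia and droop has not been determined, even for identical buses.

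In this manuscript, we determine it for the linearized lossless model. We consider local linear controllers that are assigned by bus type and do not reduce inertia, and we ask for guarantees over all networks with a given lower bound on connectivity. Our contributions are the following.
\begin{enumerate}
\item Without proportionality, we give the decay rate and the worst-case damping ratio of an augmented FS law in closed form (Theorem~\ref{thm:afs}). At most one pole, which is real and stable, is slower than this rate.
\item We prove that no controller in the above class guarantees a larger rate, whatever its order, even if a bounded number of poles is ignored (Theorem~\ref{thm:opt}). FS is optimal only when every bus has critical droop.
\item When all buses have the same droop-to-inertia ratio, we find the best rate with no pole ignored (Theorem~\ref{thm:all}). Below critical droop, we obtain Nadir-free controllers with the inertia and steady state of FS that improve its decay rate, damping ratio and overall convergence rate simultaneously.
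\end{enumerate}

Section~\ref{sec:model} gives the model and recalls the result of~\cite{source}. Section~\ref{sec:problem} poses the design problem, and Section~\ref{sec:main} solves it. Section~\ref{sec:num} evaluates the formulas on a test case, and Section~\ref{sec:end} concludes. Proofs are in the Appendix.

\section{Modeling Approach and Motivation}\label{sec:model}

\subsection{Power System Model}
We use the model of~\cite{source}. A connected network has $n\ge2$ buses, with power disturbances $\bs p$ and frequency deviations $\bs\omega$. Hats denote Laplace transforms, $\one$ is the vector of ones, and $\jj$ is the imaginary unit.

\subsubsection{Bus Dynamics}
Bus $i$ has inertia $m_i$, damping $d_i$, turbine inverse droop $d_{\mathrm t,i}$ and turbine time constant $\tau_i$, all positive. Its inverter injects the power $\hat c_i(s)\hat\omega_i(s)$. The transfer function $\hat h_i$ from net power to frequency is given by
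\begin{equation}\label{eq:bus}
\frac1{\hat h_i(s)}=m_is+d_i+\frac{d_{\mathrm t,i}}{\tau_is+1}-\hat c_i(s).
\end{equation}
We specify controllers through $\hat h_i$, from which \eqref{eq:bus} recovers $\hat c_i$. The total inverse droop $D_i:=1/\hat h_i(0)>0$, or droop for short, fixes the steady-state frequency and the power sharing. FS is the choice $1/\hat h_i=m_is+D_i$.

\subsubsection{Network Dynamics}
The network draws the power $\bs L_{\mathrm B}\hat{\bs\omega}/s$, where $\bs L_{\mathrm B}$ is a symmetric Laplacian with nonnegative line weights. Let $\bs M:=\diag(m_i)$, and let $0=\mu_1<\mu_2\le\dots\le\mu_n$ be the eigenvalues of
\[
\bs L:=\bs M^{-1/2}\bs L_{\mathrm B}\bs M^{-1/2}.
\]
Its kernel is spanned by the unit vector $\bs v_1$ parallel to $\bs M^{1/2}\one$. In the notation of~\cite{source}, $\mu_k=\lambda_k/m$.

\subsubsection{Closed-Loop Dynamics}
We have $\hat{\bs\omega}=s\bs M^{-1/2}\bs T^{-1}\bs M^{-1/2}\hat{\bs p}$, where
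\begin{equation}\label{eq:T}
\bs T(s):=\diag(f_i(s))+\bs L,\qquad f_i(s):=\frac{s}{m_i\hat h_i(s)}.
\end{equation}
Write $\hat h_i=b_i/q_i$ with coprime polynomials. The characteristic polynomial is
\begin{align}
\chi(s)&:=\det\big(\diag(sq_i)+\diag(b_i)\bs L_{\mathrm B}\big)\nonumber\\
&\phantom{:}=\det\bs T(s)\prod_i m_ib_i(s).\label{eq:chi}
\end{align}
The root $s=0$, which reflects the free angle reference, is simple because
\[
(\det\bs T)'(0)=\mu_2\cdots\mu_n\,\bs v_1^T\diag(D_i/m_i)\bs v_1>0.
\]
The other roots, counted with multiplicity, are the \emph{poles} of the network. As in~\cite{source}, modes canceled inside a bus, such as the stable turbine mode under FS, are not counted. A pole $s$ has decay rate $-\re s$ and damping ratio $-\re s/|s|$. All rates below refer to pole locations.

The \emph{aggregate response} is $(\sum_i1/\hat h_i)^{-1}$. If all $f_i$ coincide, summing the bus equations shows that it is exactly the transfer function from $\sum_ip_i$ to the COI frequency. Otherwise it is the usual model of coherent motion~\cite{Min}.

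\subsection{Limitations of Frequency Shaping}
For proportional buses, put $\nu=\sqrt{\mu_2}$ and $\zeta=D_i/(2m_i\nu)$. Then \cite[Theorem~2]{source} states that the oscillatory modes under FS have minimum damping ratio $\min(1,\nu\zeta/\sqrt{\mu_n})$ and minimum decay rate
\begin{equation}\label{eq:source}
\nu\zeta\quad(\zeta\le1),\qquad
\frac{\nu}{\zeta+\sqrt{\zeta^2-1}}\quad(\zeta>1).
\end{equation}
The rate peaks at the \emph{critical droop} $\zeta=1$. Yet droop is rarely a free parameter. Frequency security bounds it from below, and the energy available to the inverters bounds it from above. We therefore ask how much of the loss in \eqref{eq:source} is unavoidable once the droop is fixed.

\section{Oscillation Damping Problem Formulation}\label{sec:problem}

\subsection{Bus Types and Guaranteed Rates}
Fix $\nu>0$ and a finite list of \emph{bus types}. A type consists of generator parameters and a prescribed $D_i>0$. A bus of that type and of size $r>0$ has $m_i$, $d_i$, $d_{\mathrm t,i}$, $D_i$ and $\hat c_i$ multiplied by $r$. The proportionality assumption of~\cite{source} is the case of one type. An arbitrary heterogeneous system is covered by giving each bus its own type.

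The function $f_i$ and the normalized droop
\[
\zeta_i:=\frac{D_i}{2m_i\nu}
\]
do not depend on size, so we use the same index for a bus and its type. Taking extrema over the list, set
\[
\zl:=\min_i\zeta_i,\qquad\zu:=\max_i\zeta_i,\qquad\zeta_+:=\max(1,\zu).
\]

A \emph{design} assigns a real rational $\hat c_i$ to each type. It is \emph{admissible} if $1/\hat h_i(0)=D_i$ and
\begin{equation}\label{eq:adm}
a_i:=\lim_{s\to\infty}\frac{f_i(s)}{s^2}\in[1,\infty).
\end{equation}
Thus the virtual inertia $(a_i-1)m_i$ is nonnegative. We place no restriction on the order, gain, stability or passivity of the controller. Droop control, virtual inertia control, dynamic droop and FS with the prescribed droop are all admissible.

Let $\G$ be the set of all networks with $\mu_2\ge\nu^2$ that are built from the listed types, in any numbers and sizes.

\begin{definition}[Guaranteed rates]\label{def:rate}
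A design \emph{guarantees the decay rate} $\alpha>0$ if there is an integer $K$ such that every network in $\G$ has at most $K$ poles in $\re s>-\alpha$. It \emph{guarantees the convergence rate} $\alpha$ if one can take $K=0$.
\end{definition}

The exempt poles play the role of the COI poles, which are also excluded from the decay rate in~\cite{source}. Without proportionality there is no exact COI mode to remove, so we count poles instead. The class $\G$ expresses a feature of \eqref{eq:source}: a lower bound on $\mu_2$ is all that one needs to know about the network.

\subsection{Reduction to Phase Conditions}
Given $\alpha>0$, define
\begin{equation}\label{eq:u}
w:=s+\alpha,\qquad u_i(w):=f_i(w-\alpha)+\nu^2.
\end{equation}
Admissibility becomes the interpolation data
\begin{equation}\label{eq:data}
u_i(\alpha)=\nu^2,\quad u_i'(\alpha)=2\nu\zeta_i,\quad
\lim_{w\to\infty}\frac{u_i(w)}{w^2}=a_i.
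\end{equation}
A guaranteed rate then restricts the phases of these functions.

\begin{lem}[Necessary phase conditions]\label{lem:phase}
Suppose that an admissible design guarantees the decay rate $\alpha$. Then, on $\re w>0$,
\begin{enumerate}
\item[(a)] each $u_i$ is analytic and takes no value in $(-\infty,0]$;
\item[(b)] the principal arguments satisfy $|\arg u_i-\arg u_k|\le\pi$ for all types $i,k$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:phase}.\end{proof}

For one type, (a) says that the root locus of $f_i(s)+\mu=0$ stays in $\re s\le-\alpha$ for all $\mu\ge\nu^2$. This is also sufficient, since only the COI poles remain. In that case Definition~\ref{def:rate} gives exactly the decay rate of~\cite{source} in the worst case over $\G$. Condition (b) is the additional cost of heterogeneity.

\section{Augmented Frequency Shaping for Oscillation Damping}\label{sec:main}

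\subsection{Decay Rate and Damping Ratio without Proportionality}
We first extend \eqref{eq:source} to heterogeneous buses, to have a baseline.

\begin{prop}[Guarantees of FS]\label{prop:fs}
Under FS, every pole of every network in $\G$ has damping ratio at least $\min(1,\nu\zl/\sqrt{\mu_n})$ and decay rate at least
\begin{equation}\label{eq:afs}
\alpha_{\mathrm{fs}}:=\frac{\nu}{\max\Big(1/\zl,\ \zeta_++\sqrt{\zeta_+^2-1}\Big)}.
\end{equation}
The damping bound is attained when all buses have $\zeta_i=\zl$, and FS guarantees no decay rate above $\alpha_{\mathrm{fs}}$.
\end{prop}
\begin{proof}See Appendix~\ref{app:fs}.\end{proof}

We now add a second-order filter and virtual inertia to FS.

\begin{dyn}[Augmented frequency shaping, AFS]
Choose $y\ge\zeta_+$ and set
\begin{gather}
x:=y+\max(0,\,1/y-\zl),\qquad\alpha:=\nu/x,\label{eq:x}\\
a_i:=y(x-y+\zeta_i),\qquad e_i:=(x-y)(y-\zeta_i).\label{eq:ae}
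\end{gather}
The inverter at bus $i$ is defined through \eqref{eq:bus} by
\begin{equation}\label{eq:law}
\frac1{\hat h_i(s)}=m_i(s+2\alpha)\left(a_i-\frac{e_i\alpha^2}{(s+\alpha)^2}\right).
\end{equation}
\end{dyn}

Directly from \eqref{eq:x} and \eqref{eq:ae},
\begin{equation}\label{eq:basic}
a_i\ge1,\qquad e_i\ge0,\qquad a_i-e_i=x\zeta_i.
\end{equation}
Hence $1/\hat h_i(0)=2m_i\nu\zeta_i=D_i$, and AFS is admissible. Write $\underline a:=y(x-y+\zl)$.

\begin{thm}[Decay rate and damping ratio under AFS]\label{thm:afs}
Under AFS, the following hold on every network in $\G$.
\begin{enumerate}
\item[(a)] Every nonreal pole has decay rate exactly $\alpha$. At most one pole lies in $\re s>-\alpha$. Such a pole is real and has decay rate at least $\alpha-\delta>0$, where
\[
\delta:=\alpha\sqrt{\textstyle\sum_im_ie_i\big/\sum_im_ia_i}.
\]
\item[(b)] Every pole has damping ratio at least $\alpha/R\ge\alpha/\sqrt{\mu_n}$, where $R>0$ is given by
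\begin{equation}\label{eq:R}
R^2=\frac{\mu_n+\alpha\nu\zl+\sqrt{(\mu_n+\alpha\nu\zl)^2-4\underline a\mu_n\alpha^2}}{2\underline a}.
\end{equation}
The value $\alpha/R$ is attained when all buses have $\zeta_i=\zl$.
\item[(c)] The aggregate response has a monotone step response, and thus no Nadir.
\end{enumerate}
Moreover, all poles lie in $\re s<0$ on every connected network, even if $\mu_2<\nu^2$.
\end{thm}
\begin{proof}See Appendix~\ref{app:afs}.\end{proof}

For one type with $\zeta\le1$, the choice $y=1/\zeta$ gives $a_i=1$ and $e_i=0$, which is FS. Then $\alpha=\nu\zeta$ and $R=\sqrt{\mu_n}$, and we recover the formulas of~\cite{source} in that regime. Lowering $y$ moves all oscillatory poles to the left and leaves the steady state unchanged.

\subsection{Optimality among Admissible Designs}
Our main result is that the smallest allowed $y$ is optimal among all admissible designs.

\begin{thm}[Optimal guaranteed decay rate]\label{thm:opt}
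The largest decay rate guaranteed on $\G$ by an admissible design is
\begin{equation}\label{eq:opt}
\boxed{\ \alpha^\star=\frac{\nu}{\zeta_++\max(0,\ 1/\zeta_+-\zl)}\ }
\end{equation}
and AFS with $y=\zeta_+$ attains it with $K=1$.

If $\zl\zeta_+\le1$, every admissible design that guarantees $\alpha^\star$ coincides with this AFS law on the types with $\zeta_i=\zl$. In that case, none of them has a better worst-case damping ratio than the value $\alpha^\star/R$ of Theorem~\ref{thm:afs}.
\end{thm}
\begin{proof}See Appendix~\ref{app:opt}.\end{proof}

For proportional buses, \eqref{eq:opt} replaces \eqref{eq:source} by
\[
\alpha^\star=\frac{\nu}{1+|1-\zeta|}.
\]
In general $\alpha^\star\le\nu$, so the ceiling found for FS in~\cite{source} binds every admissible design on $\G$. On the other hand, if $\zu\le1$, then $\alpha^\star=\nu/(2-\zl)>\nu/2$. More than half of the ceiling is thus available however small the droop is.

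\subsection{Convergence Rate of the Whole System}
If $\zl\zeta_+\ge1$, optimal AFS has $\delta=0$ and needs no exempt pole. Otherwise its real pole can be slower than every pole under FS. When the $\zeta_i$ are equal, a filter of higher order removes this drawback. Equal $\zeta_i$ can be arranged for arbitrary generators if only $\sum_iD_i$ is prescribed, by sharing droop in proportion to inertia.

\begin{dyn}[AFS of level $N$]
Let $\zeta_i=\zeta<1$ for all types, and let $N\ge1$ be an integer. Choose $x_N\in(1,N+1)$ with
\begin{equation}\label{eq:xN}
x_N\left(\frac{N+1-x_N}{N-1+x_N}\right)^N=\zeta.
\end{equation}
This is possible because the left side equals $1$ and $0$ at the endpoints. Put $\alpha_N:=\nu/x_N$, $\delta_N:=(\nu-\alpha_N)/N$, $w:=s+\alpha_N$ and $P_\pm:=(w\pm\alpha_N)(w\pm\delta_N)^N$, and set
\begin{equation}\label{eq:lawN}
\frac1{\hat h_i(s)}=\frac{4m_i\nu^2P_+P_-}{s\,(P_+-P_-)^2}.
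\end{equation}
\end{dyn}

Level $1$ is AFS with $y=1$.

\begin{thm}[Optimal guaranteed convergence rate]\label{thm:all}
If $\zl\zeta_+\ge1$, the largest convergence rate guaranteed on $\G$ by an admissible design is $\alpha^\star$.

If $\zeta_i=\zeta<1$ for all types, the supremum of these rates is $\beta^\star:=\nu/x_\infty$, where $x_\infty>1$ is the unique solution of
\begin{equation}\label{eq:xinf}
x_\infty e^{2-2x_\infty}=\zeta,
\end{equation}
and $\beta^\star>\nu\zeta$. In this case, AFS of level $N$ is admissible, has proper stable controllers, and gives a monotone COI step response. On every network in $\G$, its oscillatory modes have decay rate exactly $\alpha_N\ge\beta^\star$ and damping ratio at least $\alpha_N/\sqrt{\mu_n}$, and all its poles have decay rate at least $\alpha_N-\delta_N\ge\beta^\star-\nu/N$.
\end{thm}
\begin{proof}See Appendix~\ref{app:all}.\end{proof}

By \eqref{eq:xinf}, $\beta^\star\sim2\nu/\log(1/\zeta)$ as $\zeta\to0$. The corresponding rate under FS is $\nu\zeta$~\cite[Proposition~1]{source}.

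\subsection{Tuning Guidance and Comparison with FS}
There are two regimes.
\begin{itemize}
\item If $\zl\zeta_+<1$, then $\zeta_++1/\zeta_+<\zl+1/\zl$, because $t+1/t$ increases on $[1,\infty)$. Hence $\alpha^\star>\nu\zl\ge\alpha_{\mathrm{fs}}$, and optimal AFS strictly improves the guaranteed decay rate and damping ratio. For $\zu\le1$, both improve by at least the factor $1/(\zl(2-\zl))$, which is unbounded as $\zl\to0$.
\item If $\zl\zeta_+\ge1$, then $\alpha^\star/\alpha_{\mathrm{fs}}=1+(1-\zeta_+^{-2})^{1/2}$. Here \eqref{eq:R} gives the damping ratio $\nu(\zl/(\zeta_+\mu_n))^{1/2}$, which is at most the bound for FS. The gain in speed may therefore cost damping.
\end{itemize}
In particular, $\alpha^\star=\alpha_{\mathrm{fs}}$ only if every $\zeta_i$ equals $1$.

Now let a decay rate $\alpha_{\mathrm d}$ and a damping ratio $\cos\psi_{\mathrm d}$ be specified, with $\alpha_0:=\max(\alpha_{\mathrm d},\sqrt{\mu_n}\cos\psi_{\mathrm d})\le\nu$. By Theorem~\ref{thm:afs}, AFS with $y=1$ meets both specifications whenever
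\[
2m_i\nu\,(2-\nu/\alpha_0)\le D_i\le2m_i\nu\quad\text{for all }i.
\]
The lower bound is void for $\alpha_0\le\nu/2$, whereas Proposition~\ref{prop:fs} asks for $D_i\ge2m_i\alpha_0$. The saving is in sustained power only. At high frequency, \eqref{eq:law} has damping gain $2\alpha a_im_i$, so the inverters still need transient capacity.

\section{Numerical Illustrations}\label{sec:num}
We evaluate the formulas on the weakened WSCC system of~\cite{source,Wang}; no simulation is involved. Its representative bus has $m=15.37$~s and $d+d_{\mathrm t}=19.37$~p.u., and $D=d+d_{\mathrm t}+d_{\mathrm b}$, where $d_{\mathrm b}$ is the inverter share. The tuning thresholds reported in~\cite{Wang} correspond to $\nu=\sqrt{\mu_2}\approx5.095$ and $\sqrt{\mu_n}\approx17.98$. Table~\ref{tab} lists the results.

\begin{table}[h]
\centering
\caption{Proportional WSCC model (rates in $\mathrm{s}^{-1}$)}\label{tab}
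\begin{tabular}{lcccc}
\hline
Control & $d_{\mathrm b}$ & Decay & Damping & Convergence\\
 & (p.u.) & rate & ratio & rate\\
\hline
FS & $0$ & $0.63$ & $0.035$ & $0.63$\\
FS as tuned in~\cite{source} & $35.89$ & $1.80$ & $0.100$ & $1.80$\\
AFS, $y=1$ & $0$ & $2.72$ & $0.152$ & $0.34$\\
AFS, level $3$ & $0$ & $2.15$ & $\ge0.119$ & $1.17$\\
\hline
\end{tabular}
\end{table}

Both AFS laws meet the damping target $0.1$ with no steady-state inverter power, while FS needs $d_{\mathrm b}=35.89$~p.u. At $d_{\mathrm b}=0$, the limit in Theorem~\ref{thm:all} is $\beta^\star\approx2.03$.

The actual generators of this system are not proportional. With no inverter droop, their normalized droops are about $0.088$, $0.134$ and $0.261$. FS then guarantees a decay rate of $0.45$ and a damping ratio of $0.025$. Optimal AFS guarantees $2.66$ and $0.148$.

\section{Conclusions and Outlook}\label{sec:end}
For the linearized lossless model, we have found the largest decay rate that admissible local controllers can guarantee from a lower bound on connectivity, together with a low-order law that attains it. The guarantees apply to each individual network in $\G$. The upper bounds are worst-case statements, and their proofs use arbitrarily large and stiff networks. They do not exclude faster controllers for one known network or under an upper bound on $\mu_n$. The optimal convergence rate remains open when the $\zeta_i$ differ and $\zl\zeta_+<1$. Line losses and inverter bandwidth limits are also left for future study.

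\appendices

\section{Proof of Lemma~\ref{lem:phase}}\label{app:phase}
If an analytic square matrix has a kernel of dimension $k$ at a point, its determinant vanishes there to order at least $k$. By \eqref{eq:chi}, we therefore reach a contradiction if $\bs T(s_0)$ has arbitrarily large kernels on $\G$ at some fixed $s_0\ne0$ with $\re s_0>-\alpha$. Below, $\re w_0>0$ and $s_0=w_0-\alpha$. In both parts $s_0\ne0$, because $u_i(w_0)\ne\nu^2$.

(a) Suppose that $u_i(w_0)=-t\le0$. Take $n$ buses of type $i$ and unit inertia on the complete graph with
\[
\bs L=(\nu^2+t)(\bs I-\one\one^T/n).
\]
This network is in $\G$, and $\bs T(s_0)=-(\nu^2+t)\one\one^T/n$ has a kernel of dimension $n-1$. This is a contradiction. Since a rational function takes all sufficiently large values near a pole, $u_i$ has no pole in $\re w>0$ either.

(b) Suppose that $\arg u_i-\arg u_k>\pi$ at $w_0$. Then the negative real axis lies strictly inside the convex cone spanned by $1/u_i(w_0)$ and $1/u_k(w_0)$. Hence there are $m',m''>0$ with
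\begin{equation}\label{eq:cone}
1+\frac1{m'u_i(w_0)}+\frac1{m''u_k(w_0)}=0.
\end{equation}
Form $J$ areas. Each has a bus of type $i$ and inertia $m'$ and a bus of type $k$ and inertia $m''$, joined by a line of weight $1$. Let $\bs L'$ be the Laplacian of these lines, and add a complete graph to obtain
\[
\bs L_{\mathrm B}=\bs L'+\nu^2\Big(\bs M-\frac{\bs M\one\one^T\bs M}{\one^T\bs M\one}\Big).
\]
Since $\bs L'\succeq0$, this network has $\mu_2\ge\nu^2$. Moreover,
\[
\bs M^{1/2}\bs T(s_0)\bs M^{1/2}=\bs I_J\otimes\bs A-\nu^2\frac{\bs M\one\one^T\bs M}{\one^T\bs M\one},
\]
where
\[
\bs A=\begin{bmatrix}m'u_i(w_0)+1&-1\\-1&m''u_k(w_0)+1\end{bmatrix}.
\]
By \eqref{eq:cone}, $\bs A$ has a null vector $\bs b\ne0$. If the entries of $\bs v\in\mathbb C^J$ sum to zero, both terms annihilate $\bs v\otimes\bs b$. The kernel has dimension at least $J-1$, which is again a contradiction.\hfill$\square$

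\section{Proof of Proposition~\ref{prop:fs}}\label{app:fs}
Here $f_i=s^2+2\nu\zeta_is$. If $s$ is a pole and $\bs v$ is a unit null vector of $\bs T(s)$, then
\[
s^2+2\nu s\sum_i\zeta_i|v_i|^2+\bs v^*\bs L\bs v=0.
\]
Thus a real pole is negative, and a nonreal pole satisfies $-\re s\ge\nu\zl\ge\alpha_{\mathrm{fs}}$ and $|s|^2\le\mu_n$. This gives the damping bound. When all $\zeta_i=\zl$, the roots of $f_i+\mu_n$ attain it.

For real $s\in(-\alpha_{\mathrm{fs}},0)$, \eqref{eq:afs} gives $-\nu^2<f_i(s)<0$ for all $i$. Then $\bs v_1^T\bs T(s)\bs v_1<0$, while the second smallest eigenvalue of $\bs T(s)$ exceeds $\mu_2-\nu^2\ge0$. Hence $s$ is not a pole.

Finally, for one of the types with $\zeta_i\in\{\zl,\zu\}$, the polynomial $f_i+\nu^2$ has a root with real part $-\alpha_{\mathrm{fs}}$. Lemma~\ref{lem:phase}(a) excludes any larger rate.\hfill$\square$

\section{Proof of Theorem~\ref{thm:afs}}\label{app:afs}
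Put $z:=(s+\alpha)^2$ and
\[
\gamma:=\alpha^2(x-y)/y\ge0,\qquad\gamma_i:=\alpha^2y(y-\zeta_i)\ge0.
\]
From \eqref{eq:ae}, $\gamma\gamma_i=\alpha^4e_i$ and $a_i\gamma+\gamma_i=\alpha^2(x^2-a_i-e_i)$. Since $s(s+2\alpha)=z-\alpha^2$, it follows that
\begin{align}
f_i&=(z-\alpha^2)(a_i-e_i\alpha^2/z)\label{eq:f1}\\
&=(z+\gamma)(a_iz+\gamma_i)/z-\nu^2.\label{eq:f2}
\end{align}
The factor $z+\gamma$ is common to all buses and serves as the shared multiplier. Define the symmetric matrix polynomial
\[
\bs Q(z):=z\bs T=\diag\big((z+\gamma)(a_iz+\gamma_i)\big)+z(\bs L-\nu^2\bs I).
\]
Its determinant has degree $2n$. By \eqref{eq:law}, each $b_i$ divides $(s+\alpha)^2$, so $\chi(s)$ divides $\det\bs Q((s+\alpha)^2)$.

\emph{Part (a).} We count real roots by sign changes of eigenvalues, as is usual for hyperbolic quadratic eigenvalue problems~\cite{TM}. For $\epsilon>0$, obtain $\bs Q_\epsilon$ by replacing $\gamma,\gamma_i,\nu^2$ with $\gamma+\epsilon,\gamma_i+\epsilon,\nu^2-\epsilon$. This matrix is positive definite at $z=0$ and for large negative $z$. In between,
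\[
\bs Q_\epsilon(-\gamma-\epsilon)=-(\gamma+\epsilon)\big(\bs L-(\nu^2-\epsilon)\bs I\big)
\]
has at least $n-1$ negative eigenvalues. Each of the $n-1$ smallest eigenvalues of $\bs Q_\epsilon(z)$ therefore vanishes somewhere in $(-\infty,-\gamma-\epsilon)$ and somewhere in $(-\gamma-\epsilon,0)$. If $k$ of them vanish at one point, that point is a root of the determinant of order at least $k$. So $\det\bs Q_\epsilon$ has at least $2n-2$ negative roots. Its leading coefficient $\prod_ia_i$ does not depend on $\epsilon$. Letting $\epsilon\to0$ shows that $\det\bs Q$ has at least $2n-2$ roots in $(-\infty,0]$.

One of the two remaining roots is $z=\alpha^2$. It corresponds to $s=0$ and is simple. The last root $z_0$ must then be real. We claim that $z_0\le\delta^2$, where $\delta<\alpha$ by \eqref{eq:basic}.

For $z>\alpha^2$, \eqref{eq:f1} gives $f_i>0$, so $\bs T\succ0$. For $\delta^2<z<\alpha^2$, \eqref{eq:f2} gives $f_i>-\nu^2$, so the second smallest eigenvalue of $\bs T$ is positive. The smallest is negative, because
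\[
\bs v_1^T\bs T\bs v_1=(z-\alpha^2)\Big(1-\frac{\delta^2}{z}\Big)\frac{\sum_im_ia_i}{\sum_im_i}<0.
\]
In both ranges $\bs T$ is nonsingular, which proves the claim.

Consequently, the only possible poles off the line $\re s=-\alpha$ are $-2\alpha$ and, if $z_0>0$, the simple poles $-\alpha\pm\sqrt{z_0}$. This proves (a).

\emph{Part (b).} Let $\underline e$ and $\underline\gamma$ be the values of $e_i$ and $\gamma_i$ at $\zeta_i=\zl$. By \eqref{eq:f1} and \eqref{eq:f2}, the following two expressions agree:
\begin{align*}
\phi(Y)&:=(Y+\alpha^2)(\underline aY+\underline e\alpha^2)-\mu_nY\\
&\phantom{:}=(Y-\gamma)(\underline aY-\underline\gamma)-(\mu_n-\nu^2)Y.
\end{align*}
Since $\phi(\gamma)\le0$, this quadratic has real roots, and the larger root satisfies $Y_*\ge\gamma$.

Real poles have damping ratio $1$. A nonreal pole has $z=-Y<0$ and $|s|^2=Y+\alpha^2$. For a unit null vector $\bs v$ of $\bs T(s)$, \eqref{eq:f1} gives
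\begin{equation}\label{eq:ray}
(Y+\alpha^2)\sum_i|v_i|^2\Big(a_i+\frac{e_i\alpha^2}{Y}\Big)=\bs v^*\bs L\bs v\le\mu_n.
\end{equation}
Suppose that $Y>Y_*$, so that $\phi(Y)>0$. Then
\[
(a_i-\underline a)+(e_i-\underline e)\frac{\alpha^2}{Y}
=y(\zeta_i-\zl)\Big(1-\frac\gamma Y\Big)\ge0,
\]
and \eqref{eq:ray} yields $\phi(Y)\le0$, a contradiction. Hence $|s|^2\le Y_*+\alpha^2$. By \eqref{eq:basic},
\[
\phi(X-\alpha^2)=\underline aX^2-(\mu_n+\alpha\nu\zl)X+\mu_n\alpha^2,
\]
so $Y_*+\alpha^2=R^2$. The damping ratio is therefore at least $\alpha/R$.

If $Y_*>0$, then $\phi(Y_*)=0$ gives $\underline aR^2\le\mu_n$, and so $R\le\sqrt{\mu_n}$. If in addition all $\zeta_i=\zl$, then $f_i=-\mu_n$ at $z=-Y_*$, which produces a pole that attains the bound. If $Y_*=0$, then $R=\alpha\le\nu\le\sqrt{\mu_n}$. In this case all poles are real and attain the bound.

\emph{Part (c).} Summing \eqref{eq:law} over the buses gives the aggregate response
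\[
\frac1{\sum_im_ia_i}\cdot\frac1{s+2\alpha}\cdot\Big(1+\frac{\delta^2}{(s+\alpha)^2-\delta^2}\Big).
\]
The last fraction is the transform of $\delta e^{-\alpha t}\sinh\delta t\ge0$. The impulse response of the product is thus nonnegative.

\emph{Stability on every network.} For $\re s\ge0$,
\[
\left|\frac{s+2\alpha}{(s+\alpha)^2}\right|\le\frac1{|s+\alpha|}+\frac{\alpha}{|s+\alpha|^2}\le\frac2\alpha.
\]
Hence $\re(1/\hat h_i)\ge2\alpha m_i(a_i-e_i)=D_i$. If also $s\ne0$, then $\bs T(s)/s$ has a positive definite Hermitian part, and so $\chi(s)\ne0$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}
Theorem~\ref{thm:afs} shows that $\alpha^\star$ is attained. Conversely, let an arbitrary admissible design guarantee $\alpha$, and put $x:=\nu/\alpha$. In this proof $a_i$ is the limit in \eqref{eq:adm}.

\emph{Step 1: two gain--phase identities.} By Lemma~\ref{lem:phase}(a), the function
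\[
\Lambda_i(w):=\log u_i(w)-2\log w-\log a_i,
\]
with principal logarithms, is analytic on $\re w>0$ and real on the positive axis. For large $|w|$ it equals the principal logarithm of $u_i(w)/(a_iw^2)$, so it is $O(1/|w|)$. Since $u_i$ is rational, $\Lambda_i$ extends continuously to the imaginary axis, apart from finitely many logarithmic singularities. Using boundary values from the right, define for almost every $t>0$
\[
\xi_i:=-\frac{\im\Lambda_i(\jj t)}\pi=1-\frac{\arg u_i(\jj t)}\pi.
\]
Lemma~\ref{lem:phase} gives
\begin{equation}\label{eq:xi}
0\le\xi_i\le2,\qquad|\xi_i-\xi_k|\le1.
\end{equation}

For $w>0$, integrate $2\sigma\Lambda_i(\sigma)/(\sigma^2-w^2)$ around a large right half-disc, indented at the singularities. The residue at $\sigma=w$ is $\Lambda_i(w)$. The contributions of the large arc and of the indentations tend to zero. Conjugate symmetry then yields the Bode-type relation~\cite{Bode}
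\begin{equation}\label{eq:bode}
\Lambda_i(w)=\int_0^\infty\frac{2t\,\xi_i}{t^2+w^2}\,dt.
\end{equation}
As $\xi_i$ is bounded and $O(1/t)$, we may differentiate under the integral. By \eqref{eq:data},
\[
\Lambda_i(\alpha)=\log\frac{x^2}{a_i},\qquad
\Lambda_i'(\alpha)=-\frac2\alpha\Big(1-\frac{\zeta_i}x\Big).
\]
Regard $\xi_i$ as a function of $v:=\alpha^2/(t^2+\alpha^2)\in(0,1)$. Then \eqref{eq:bode} and its derivative at $w=\alpha$ become
\begin{equation}\label{eq:sum}
\int_0^1\xi_i\,\frac{dv}v=\log\frac{x^2}{a_i},\qquad
\int_0^1\xi_i\,dv=1-\frac{\zeta_i}x.
\end{equation}
Both integrals are nonnegative and $a_i\ge1$, so
\begin{equation}\label{eq:first}
x\ge\zeta_+.
\end{equation}

\emph{Step 2: rearrangement.} If $\eta:(0,1)\to[0,1]$ has integral $A<1$, then
\begin{equation}\label{eq:bath}
\int_0^1\eta\,\frac{dv}v\ge-\log(1-A).
\end{equation}
Equality holds only if $\eta$ is almost everywhere the indicator $\eta_A$ of $(1-A,1)$. This case of the bathtub principle follows by integrating
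\[
(\eta-\eta_A)\Big(\frac1v-\frac1{1-A}\Big)\ge0.
\]

\emph{Step 3: coupling the extreme types.} Choose types $i,k$ with $\zeta_i=\zl$ and $\zeta_k=\zu$. Write $\xi_i=\eta_1+\eta_2$ with $\eta_1:=\min(\xi_i,1)$. By \eqref{eq:xi}, both parts take values in $[0,1]$, and $\eta_2\le\xi_k$. By \eqref{eq:sum}, their integrals satisfy
\[
A_1+A_2=1-\zl/x<1,\qquad A_2\le1-\zu/x.
\]
Put $y:=x(1-A_2)$. Then $y\ge\zu$ and $x(1-A_1)=x-y+\zl$. Applying \eqref{eq:bath} to $\eta_1$ and $\eta_2$, and using the first identity in \eqref{eq:sum}, we obtain
\begin{equation}\label{eq:key}
y(x-y+\zl)=x^2(1-A_1)(1-A_2)\ge a_i\ge1.
\end{equation}
On $y\ge\zu$, the function $y+1/y$ has its unique minimum at $\zeta_+$. Therefore
\[
x\ge y+1/y-\zl\ge\zeta_++1/\zeta_+-\zl.
\]
Together with \eqref{eq:first}, this is $\alpha\le\alpha^\star$.

\emph{Step 4: equality.} Let $\zl\zeta_+\le1$ and $\alpha=\alpha^\star$. Then $x=\zeta_++1/\zeta_+-\zl$, which forces $y=\zeta_+$ and equality throughout \eqref{eq:key}. Hence $a_i=1$, the numbers $A_1$ and $A_2$ are determined, and the equality case of \eqref{eq:bath} determines $\xi_i$. By \eqref{eq:bode}, $u_i$ is unique, so it is the function given by AFS. On networks built from such types, the damping ratio is $\alpha^\star/R$ by Theorem~\ref{thm:afs}(b).\hfill$\square$

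\section{Proof of Theorem~\ref{thm:all}}\label{app:all}
If $\zl\zeta_+\ge1$, AFS with $y=\zeta_+$ has $x=y$ and $e_i=0$, so $\delta=0$. The first claim follows from Theorems~\ref{thm:afs} and~\ref{thm:opt}.

Now let $\zeta_i=\zeta<1$. The function $xe^{2-2x}$ decreases strictly from $1$ to $0$ on $[1,\infty)$, so $x_\infty$ is well defined. Also $\zeta x_\infty=(x_\infty e^{1-x_\infty})^2<1$, which gives $\beta^\star>\nu\zeta$.

\emph{Upper bound.} Let an admissible design guarantee the convergence rate $\alpha=\nu/x$, and fix a type $i$. On a network of this type alone, $q_i$ divides $\chi$, so every nonzero root of $f_i$ is a pole. Thus the only zero of $u_i-\nu^2$ in $\re w>0$ is the simple zero at $\alpha$. By Lemma~\ref{lem:phase}(a), $\sqrt{u_i}$ is analytic there and has positive real part. The Schwarz lemma shows that
\[
g(w):=\frac{\sqrt{u_i(w)}-\nu}{\sqrt{u_i(w)}+\nu}\cdot\frac{w+\alpha}{w-\alpha}
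\]
satisfies $|g|\le1$. As $g$ has no zeros, $H:=-\log|g|$ is harmonic and nonnegative. From \eqref{eq:data}, with the limit taken along the real axis,
\[
H(\alpha)=\log\frac x\zeta,\qquad
\lim_{w\to\infty}wH(w)=\frac{2\nu}{\sqrt{a_i}}-2\alpha.
\]
Harnack's inequality in the half-plane gives $\alpha H(\alpha)\le wH(w)$ for real $w>\alpha$. Hence
\[
0\le\log(x/\zeta)\le2(x-1).
\]
So $x\ge1$ and $xe^{2-2x}\le\zeta$, that is, $\alpha\le\beta^\star$.

\emph{Admissibility of level $N$.} Abbreviate $\alpha=\alpha_N$ and $\delta=\delta_N$. Then $\delta/\alpha=(x_N-1)/N\in(0,1)$. The polynomial $P:=(P_+-P_-)/2$ in $w$ has degree $N$, nonnegative coefficients, and leading coefficient $\alpha+N\delta=\nu$. All buses have
\[
f_i=f:=\nu^2P_+P_-/P^2.
\]
Thus $f/s^2\to1$, and $\hat c_i$ is proper. Since $P(\alpha)=\alpha(\alpha+\delta)^N$, \eqref{eq:xN} gives
\[
f'(0)=2\nu x_N\Big(\frac{\alpha-\delta}{\alpha+\delta}\Big)^N=2\nu\zeta,
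\]
which is the prescribed droop. The polynomials $P_\pm$ have no common zero, and $B:=P_-/P_+$ has modulus $1$ exactly on $\re w=0$. All zeros of $P$ therefore lie on $\re s=-\alpha$, so $\hat c_i$ is stable.

\emph{COI response.} The COI transfer function is a positive multiple of
\[
\frac sf=\frac1{\nu^2(w+\alpha)}\Big(\frac{P}{w^N}\Big)^2\Big(1+\frac{\delta^2}{w^2-\delta^2}\Big)^N.
\]
Here $P/w^N$ is a polynomial in $1/(s+\alpha)$ with nonnegative coefficients. Every factor is stable and is the transform of a nonnegative measure. The step response is therefore monotone.

\emph{Poles.} By \eqref{eq:chi}, $\chi$ divides $\prod_k(\nu^2P_+P_-+\mu_kP^2)$. The COI factor $k=1$ has roots $s=0$, $-2\alpha$ and $-\alpha\pm\delta$. At a root of an oscillatory factor $k\ge2$, neither $P_+$ nor $P_-$ vanishes, since otherwise both would. Hence
\begin{equation}\label{eq:B}
B+1/B=2-4\nu^2/\mu_k\in[-2,2).
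\end{equation}
This forces $|B|=1$, that is, $\re s=-\alpha$.

If the root is $w=\jj t$ with $t>0$, then $B=e^{2\jj\theta(t)}$, where
\[
\theta(t):=\arctan(\alpha/t)+N\arctan(\delta/t)
\]
is positive and strictly decreasing. By \eqref{eq:B}, $\sin^2\theta(t)=\nu^2/\mu_k$, so $\theta(t)\ge\arcsin(\nu/\sqrt{\mu_k})$. At $t_0:=\sqrt{\mu_k-\alpha^2}>0$, convexity of $\arcsin$ on $[0,1]$ gives
\[
\theta(t_0)\le\arcsin\frac\alpha{\sqrt{\mu_k}}+\frac{\nu-\alpha}{t_0}\le\arcsin\frac\nu{\sqrt{\mu_k}}.
\]
Thus $t\le t_0$ and $|s|^2\le\mu_k\le\mu_n$, which proves the damping bound.

Finally, $(1-r)/(1+r)\le e^{-2r}$ for $r\in(0,1)$. With $r=(x_N-1)/N$, \eqref{eq:xN} gives $\zeta\le x_Ne^{2-2x_N}$, so $x_N\le x_\infty$. Hence $\alpha_N\ge\beta^\star$ and $\alpha_N-\delta_N\ge\beta^\star-\nu/N$. Letting $N\to\infty$ shows that the supremum is $\beta^\star$.\hfill$\square$

\end{document}
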